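# Phantom Pseudo-Counts of Logistic Gaussian Processes: Confident Errors in Regions without Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic Gaussian processes (LGPs) are standard priors for densities, and Dirichlet LGPs turn their posteriors into pseudo-counts to evaluate black-box stochastic systems. Such an evaluation relies on regions without observations receiving little pseudo-count. Existing convergence theory does not decide whether they do. In this paper, we show that a smooth Matérn LGP can place almost $\sqrt n$ pseudo-observations in a ball on which the true density vanishes, and that it never places more than $O(\sqrt{n\log n})$. In dimension $d\ge3$, for a generic density of any prescribed finite smoothness that vanishes on the ball, the posterior mean at its center diverges polynomially along a subsequence, provided that the kernel is smooth enough. The relative posterior uncertainty tends to zero at the same time. This divergence is impossible for $d\le2$. With the Gaussian kernel, the phantom count reaches $n\exp(-\Theta(\log n/\log\log n))$ in every dimension and generically takes every possible shape. As an example, we give a system that always violates its requirement near an input at which the Dirichlet LGP becomes certain of satisfaction.

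## 1 Introduction

A data-driven evaluation of a safety-critical system must distinguish the inputs for which it has evidence from those for which it has none. Density-based pseudo-counts are designed for this purpose [2, 3]. The evidence for an outcome at an input is the number of times that outcome was observed, multiplied by an estimate of its input density. Oura and Ito [1] estimate the density with an LGP [4] and subtract a multiple of the posterior standard deviation as a safeguard. They state that the resulting Dirichlet LGP (DLGP) is consistent at every input, and they report wide confidence bands in unsampled areas.

Both claims depend on how an LGP posterior behaves where the true density is zero. Weak and Hellinger convergence [5, 6] do not control values at a point. Results in the supremum norm [7, 8, 9] and in Sobolev norms [10] are formulated for a regular log-density, which excludes densities that vanish on an open set. Castillo [8] mentions vanishing densities as an extension left aside. For kriging, Vazquez and Bect [11] show that the Gaussian kernel can have vanishing predictive variance away from the design, and [12] is a recent criticism of that kernel. To our knowledge, pointwise divergence of a Matérn LGP outside the support has not been shown before.

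In this paper, we quantify the pseudo-count that an LGP creates in an empty region. The Matérn mechanism is as follows. The posterior fits the steep fall of the log-density at the edge of the region, and continues it inside as a solution of a high-order elliptic equation. Such equations lack a maximum principle [13], so the continuation can climb back and form a peak. If its amplitude is $M$, the peak can hold nearly $M$ pseudo-observations within a width $M^{-1/2}$. Its height is then nearly $M^{1+d/2}/n$. Since $M$ can approach $\sqrt n$, dimension two is critical.

We make four contributions.

1. We prove that smooth Matérn LGPs create polynomially many phantom observations, and that for $d\ge3$ their posterior mean can diverge at a point outside the support.
2. We prove upper bounds valid for all data sets, and show that the threshold $d=3$ is exact.
3. For the Gaussian kernel, we find the worst-case phantom count up to a constant in the exponent, and show that the DLGP generically becomes certain of every possible answer in an untested region.
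4. We disprove Lemma 1 and Theorem 1 of [1], whose proof passes from weak to pointwise convergence.

Section 2 states the problem and Section 3 the results. Section 4 contains the proofs. Section 5 applies them to a black-box system.

**Notations.** $B_r$ is the open ball of radius $r$ about $0$. A density and its measure are denoted by $p$ and $P$, and $Pu=\int up$. The norm of $C^\gamma(\mathcal X)$ is $\|\cdot\|_\gamma$, and $[\cdot]_\gamma$ is its top-order seminorm. We put $\psi(t)=e^t-1-t$ and $\Lambda_n=\log n/\log\log n$. A property is *generic* if it holds on a dense $G_\delta$ set.

## 2 Problem setup

Let $\mathcal X=[-1/2,1/2]^d$ and $p_f=e^f/\int_{\mathcal X}e^f$. An LGP gives $f$ the law $\Pi$ of a centered Gaussian process $W$ with kernel $g$. We consider two kernels with fixed parameters $\theta_1,\theta_2>0$:

- the *Matérn kernel* of smoothness $\nu$, whose spectral density is $\theta_1(\theta_2+|\xi|^2)^{-s}$, where $s=\nu+d/2$;
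- the *Gaussian kernel* $\theta_1\exp(-\theta_2|x-x'|^2)$.

Given inputs $X=\{x_i\}_{i=1}^n$, let $p_{\mathrm E}(x)$ and $p_\sigma(x)$ be the posterior mean and standard deviation of $p_f(x)$. The pseudo-count function is $\alpha=np_{\mathrm E}$, and we write $\alpha(A)=\int_A\alpha$.

In the DLGP, each of $N$ i.i.d. tests produces one of $m$ robustness levels, and level $l$ has probability $\pi_l(x)$ at input $x$. One LGP is fitted to the $N_l$ inputs of each level. For a conservativeness parameter $\lambda\ge0$ and $\boldsymbol\alpha_{\rm prior}\in\mathbb R_{>0}^m$, the model reports

$$
\hat{\boldsymbol\pi}(x)\sim Dir\big(\hat{\boldsymbol\alpha}(x;\lambda)+\boldsymbol\alpha_{\rm prior}\big),\qquad
\hat\alpha_l(x;\lambda)=N_l\big(p_{\mathrm E}(x|l)-\lambda p_\sigma(x|l)\big)_+ . \tag{1}
$$

For $0<r<1/2$ and an integer $\beta\ge0$, let $\mathcal P$ be the set of densities in $C^\beta(\mathcal X)$ that vanish on $B_r$. It is a complete metric space under $\|\cdot\|_\beta$.

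**Problem 1.** For data from $p\in\mathcal P$, determine how large $\alpha(B_{r/2})$ can be, whether $p_{\mathrm E}$ tends to zero on $B_{r/2}$, and whether subtracting $\lambda p_\sigma$ removes any excess.

**Remark 1.** The number $\alpha(B_{r/2})/n$ is the predictive probability of an event that has never occurred. Under Laplace's rule of succession or a Dirichlet process, this probability is $O(1/n)$, so the pseudo-count stays bounded.

## 3 Phantom Pseudo-Counts

### 3.1 Matérn Kernels

Put
$$
j=\max\{2,\lfloor d/2\rfloor+1\},\qquad q=s-j,\qquad J_N=\{n:|n-N|\le\sqrt N\log N\}.
$$
Then $\nu-3/2\le q<\nu$. The window $J_N$ accommodates the random counts $N_l$.

**Theorem 1.** *Let $g$ be a Matérn kernel, and suppose that*
$$
\frac ds<\tau<\frac q{2s+\beta}. \tag{2}
$$
*There is $r_0>0$, depending only on $g$, with the following property. For $r\le r_0$ and generic $p\in\mathcal P$, there is a sequence of values $N\to\infty$ along which*
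$$
\frac{\alpha(B_{r/2})}{N^\tau}\to1,\qquad
\frac{p_{\mathrm E}(0)}{N^{\tau(1+d/2)-1}}\to\infty,\qquad
\frac{p_\sigma(0)}{p_{\mathrm E}(0)}\to0. \tag{3}
$$
*The limits hold in probability for $n$ i.i.d. inputs from $p$, uniformly in $n\in J_N$.*

*Moreover, every $p_\circ$ in a dense subset of $\mathcal P$ is the limit of densities $p_N\in\mathcal P$ under which (3) holds along all integers $N$.*

The upper limit in (2) tends to $1/2$ as $\nu\to\infty$, and $2/(d+2)<1/2$ exactly when $d\ge3$. Thus, **for every $d\ge3$, every $\beta$ and all sufficiently large $\nu$, the posterior mean generically diverges along a subsequence at the center of the empty ball.** For $d=3$, it suffices that $\nu>17/2+2\beta$. For $d\ge5$ and large $\nu$, we may take $\beta=\lceil s\rceil$, so that the true density is smoother than the sample paths of the prior. By the last limit in (3), no fixed $\lambda$ removes the peak.

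The next theorem shows that both the limiting exponent $1/2$ and the threshold $d=3$ are exact.

**Theorem 2.** *Let $g$ be a Matérn kernel.*

*(a) For all $n\ge2$ and all inputs outside $B_r$, we have $\alpha(B_{r/2})\le C\sqrt{n\log n}$, where $C$ depends only on $g$ and $r$.*

*(b) If $d\le2$ and $\nu>2$, then $\sup_{B_{r/2}}p_{\mathrm E}\to0$ almost surely for every continuous density that vanishes on $B_r$.*

### 3.2 Gaussian Kernel

Fix positive marginal probabilities $w_1,\dots,w_m$ for the levels, and let $p_l$ be the input density of level $l$. If every $p_l$ belongs to $\mathcal P$, no test is ever made in $B_r$.

**Theorem 3.** *Let $g$ be the Gaussian kernel, and let $d,\beta,r$ be arbitrary. There are $c,A>0$ such that the following hold.*

*(a) For all large $n$ and all inputs outside $B_r$, we have $\alpha(B_{r/2})\le ne^{-c\Lambda_n}$.*

*(b) For generic $(p_1,\dots,p_m)\in\mathcal P^m$ and all positive continuous functions $\varphi_1,\dots,\varphi_m$ on $\overline{B_r}$, there is a sequence of values $N\to\infty$ along which, for every $\lambda\ge0$,*
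$$
\max_l\sup_{x\in B_r}\left|\frac{\hat\alpha_l(x;\lambda)}{Ne^{-A\Lambda_N}}-\varphi_l(x)\right|\to0\quad\text{in probability.}
$$

In (b), the Dirichlet distribution (1) concentrates at $\boldsymbol\varphi(x)/\sum_l\varphi_l(x)$ throughout the untested ball. For one fixed system, the reported confidence bands therefore shrink around every positive continuous probability vector, each along its own subsequence.

## 4 Theoretical Analysis for Pseudo-Counts in Empty Regions

We first choose a log-density $f^*$ with the desired phantom. We then design a true density for which $f^*$ almost solves the population equation of the posterior mode. Lemma 1 shows that the whole posterior follows $f^*$.

### 4.1 Stability of LGP Posteriors

Let $\mathbb H$ be the reproducing kernel Hilbert space of $g$ on $\mathcal X$, with inner product $\langle\cdot,\cdot\rangle$. Fix a non-integer $\gamma>0$, with $\gamma<\nu$ in the Matérn case. Then $\mathbb H$ embeds in $C^\gamma$, and Fernique's theorem gives $\mathbb E\exp(c\|W\|_\gamma^2)<\infty$ for some $c>0$.

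Write $\mathrm{Ent}(\mu)=D_{KL}(\mu\|\Pi)$. Applying the entropy inequality $\mathbb E_\mu\Phi\le\mathrm{Ent}(\mu)+\log\mathbb E e^{\Phi(W)}$ to $c\|\cdot\|_\gamma^2$ and to linear functionals gives
$$
\mathbb E_\mu\|u\|_\gamma^2\le C(1+\mathrm{Ent}(\mu)),\qquad
\|\mathbb E_\mu u\|_{\mathbb H}^2\le2\,\mathrm{Ent}(\mu). \tag{4}
$$

By [14, Lemmas 3 and 6], $-\log\Pr(\|W\|_\infty<\varepsilon)$ is $O(\varepsilon^{-d/\nu})$ for the Matérn kernel and $O(\log^{d+1}(1/\varepsilon))$ for the Gaussian kernel. Hence $D_n:=1-\log\mathbb E e^{-n\|W\|_\infty^2}$ satisfies, respectively,
$$
D_n=O(n^{d/(2s)}),\qquad D_n=O(\log^{d+1}n). \tag{5}
$$

We use three elementary estimates. Integrating $e^f$ near a maximum of $f$ gives
$$
\|p_f\|_\infty\le C(1+\|f\|_\gamma)^{d/\min(\gamma,1)}. \tag{6}
$$
For real $t$,
$$
t^2\le(2+|t|)\psi(t),\qquad |t|\le\psi(t)+\sqrt{2\psi(t)}. \tag{7}
$$
Finally, let $B\subset\mathcal X$ be a ball of radius $h$, and let $x\in\mathcal X$ be within distance $t\ge h$ of its center. For multi-indices with $|b|<\gamma$,
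$$
|\partial^bv(x)|\le Ct^{\gamma-|b|}\Big([v]_\gamma+h^{-\gamma-d}\int_B|v|\Big). \tag{8}
$$
To see this, expand $v$ at the center of $B$. The Taylor remainder on $B$ is at most $C[v]_\gamma h^\gamma$. By equivalence of norms on polynomials, each coefficient of order $i$ is at most $Ch^{\gamma-i}$ times the bracket in (8). Taylor's formula at $x$ then gives (8).

The following lemma combines a variational argument of the kind used in [15] with the effective-dimension bound of kernel ridge regression [16].

**Lemma 1.** *Let $f^*\in\mathbb H$ and $p^*=p_{f^*}$. Let the inputs be i.i.d. from a density $p\le3p^*+1/n$, and define*
$$
\mathcal R=\sup_{\|u\|_{\mathbb H}\le1}\big|n(P-P^*)u-\langle f^*,u\rangle\big|,\qquad
\mathcal E=\mathcal R^2+(D_n\log n)^2.
$$
*There is $C_0$, depending only on $g$ and $\gamma$, such that with probability at least $1-2/\log n$, for all $t\ge0$,*
$$
\Pi\big(nD_{KL}(p^*\|p_f)+\|f-f^*\|_\gamma^2>C_0(\mathcal E+t)\,\big|\,X\big)\le e^{-t}. \tag{9}
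$$

*Proof.* Put $K(u)=\log P^*e^u-P^*u=D_{KL}(p^*\|p_{f^*+u})$. This function is convex, and $K(u)\le\|u\|_\infty^2$ by Hoeffding's lemma. By the Cameron–Martin formula, the posterior law $\mu$ of $u=f-f^*$ has $\Pi$-density $Z^{-1}e^{\zeta(u)-nK(u)}$, where
$$
\zeta(u)=\sum_iu(x_i)-nP^*u-\langle f^*,u\rangle
$$
and the last term is a Paley–Wiener integral. Since $\Pi$ is symmetric and $\zeta$ is linear, $Z\ge\mathbb E e^{-n\|W\|_\infty^2}\ge e^{-D_n}$.

Define an operator $\Sigma$ on $\mathbb H$ by $\langle\Sigma u,u\rangle=\mathrm{Var}_Pu$. Let $S$ be the least number such that
$$
\Big|\sum_i(u(x_i)-Pu)\Big|\le S\big(\|u\|_{\mathbb H}^2+n\mathrm{Var}_Pu\big)^{1/2}\qquad(u\in\mathbb H).
$$
Diagonalizing $\Sigma$ gives
$$
\mathbb ES^2=\mathrm{tr}\big(n\Sigma(1+n\Sigma)^{-1}\big)\le\log\det(1+n\Sigma)=-2\log\mathbb Ee^{-\frac n2\mathrm{Var}_PW}\le2D_n .
$$
So $S^2\le D_n\log n$ with the stated probability. We work on this event.

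Let $\mu'$ be $\mu$ conditioned on any set of measure greater than $e^{-t}$. Put $\bar u=\mathbb E_{\mu'}u$ and $I=\mathrm{Ent}(\mu')+n\mathbb E_{\mu'}K$. The density of $\mu'$ lies in $L^2(\Pi)$, so $I<\infty$ and $\mathbb E_{\mu'}\zeta=\zeta(\bar u)$. Taking the logarithm of that density yields
$$
I\le\zeta(\bar u)+D_n+t.
$$
By (4) and convexity, $\|\bar u\|_{\mathbb H}^2\le2I$ and $nK(\bar u)\le I$. The function $v=\bar u-\log P^*e^{\bar u}$ satisfies $\|v\|_\infty\le C\sqrt I$ and $P^*\psi(v)=K(\bar u)$. Thus (7) gives
$$
n\mathrm{Var}_P\bar u\le3nP^*v^2+\|v\|_\infty^2\le C(1+I)^{3/2}.
$$
It follows that $I\le\mathcal R\sqrt{2I}+CS(1+I)^{3/4}+D_n+t$, and hence $I\le C(\mathcal E+t)$. By (4),
$$
\mathbb E_{\mu'}\big[nK(u)+\|u\|_\gamma^2\big]\le C_0(\mathcal E+t).
$$
If (9) failed, conditioning on the set in (9) would contradict this bound. ∎

Let $G$ be the set of $f$ with $nD_{KL}(p^*\|p_f)+\|f-f^*\|_\gamma^2\le2C_0\mathcal E$. We record two consequences.

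First, suppose that $\mathcal E$ and $\|f^*\|_{\mathbb H}$ grow at most polynomially in $n$. Since $\mathcal E\ge\log^2n$, the bounds (6) and (9) and the Cauchy–Schwarz inequality give, on the event of Lemma 1,
$$
\mathbb E\big[(1+\|p_f\|_\infty^2)\mathbf 1_{G^c}\,\big|\,X\big]=O(n^{-k})\quad\text{for every }k. \tag{10}
$$
Second, apply (7) and (8) to $v=\log(p_f/p^*)$, which satisfies $P^*\psi(v)=D_{KL}(p^*\|p_f)$. For $f\in G$ and $0<h<1/4$, this gives
$$
\|\log(p_f/p^*)\|_\infty^2\le C\Big(h^{2\gamma}\mathcal E+\frac{\mathcal E^{3/2}}{nh^d\min p^*}\Big). \tag{11}
$$

Both constructions below perturb a density from the following class.

**Lemma 2.** *The smooth densities $p_\circ$ with the following two properties are dense in $\mathcal P$. The zero set of $p_\circ$ is $\overline{B_{r_1}}$ for some $r_1>r$, which may be required to be arbitrarily close to $r$. For every $k$, we have $\|\log(p_\circ+\varepsilon)\|_k\le\varepsilon^{-o(1)}$ as $\varepsilon\to0$.*

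*Proof.* By dilation and mollification, approximate $p\in\mathcal P$ by a smooth nonnegative function that vanishes on some $B_{r_2}$ with $r_2>r$. Choose $r_1\in(r,r_2)$, add a small positive multiple of $\exp(-1/(|x|^2-r_1^2))\mathbf 1_{|x|>r_1}$, and normalize. The result satisfies $|\partial^bp_\circ|\le C_{b,t}\,p_\circ^{1-t}$ for every $t\in(0,1)$. The derivatives of $\log(p_\circ+\varepsilon)$ are polynomials in the quotients $\partial^bp_\circ/(p_\circ+\varepsilon)$, and each quotient is $O(\varepsilon^{-t})$. ∎

### 4.2 Construction of a Phantom Peak

Assume (2), which implies $q>2d$, and fix a non-integer $\gamma\in(q,\nu)$. Let $\mathcal L=c_g(\theta_2-\Delta)^s$ be the inverse of the covariance operator on $\mathbb R^d$. Then $\mathbb H$ is the space of restrictions to $\mathcal X$ of $H^s(\mathbb R^d)$, where the latter has inner product $\int u\mathcal Lv$.

For $a=(a_0,a')\in\mathbb R\times\mathbb R^d$ with $|a|\le1/16$, define
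$$
\phi_a(y)=(1-|y|^2)_+^q\,(a_0+a'\cdot y-|y|^2).
$$
The profile $\phi_0$ falls below zero on entering the unit ball and returns to zero at the center. The parameters adjust its value and gradient there. The next lemma shows that, up to a controlled error, this profile is produced by forces acting only outside the open ball.

**Lemma 3.** *For $R\le1/8$, we can write $\mathcal L[\phi_a(\cdot/R)]=T_0+T_1$, with both terms affine in $a$, such that $T_0$ is a distribution of total mass zero supported in $\{R\le|x|\le1/3\}$, and $\|T_1\|_{H^{-s}}\le CR^{d/2-q}$. The constant $C$ depends only on $g$.*

*Proof.* For every $z>0$, the function $(-\Delta)^z(1-|y|^2)_+^z$ is constant in $B_1$. This is Getoor's formula; see [17] for all orders $z$. By scaling, $(-\Delta)^z(t-|y|^2)_+^z$ equals the same constant on $|y|^2<t$. Differentiating in $t$ gives
$$
(-\Delta)^z(1-|y|^2)_+^{z-i}=0\quad\text{in }B_1,\qquad\text{for integers }1\le i<z .
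$$
Now $\phi_a$ is a linear combination of $(1-|y|^2)_+^q$, $(1-|y|^2)_+^{q+1}$ and the first derivatives of the latter. Consequently $\phi=\phi_a(\cdot/R)$ satisfies $\mathcal L_0\phi=0$ in $B_R$, where
$$
\mathcal L_0=c_g\sum_{k=0}^{j-2}\binom sk\theta_2^k(-\Delta)^{s-k}.
$$

By Taylor's theorem, the symbol of $\mathcal L-\mathcal L_0$ is $O((1+|\xi|^2)^{s-j+1})$. The Fourier transform of $\phi_a$ is $O(|\xi|^{-q-(d+1)/2})$, so $\phi_a\in H^q$. Since $s-2j+2\le q$,
$$
\|(\mathcal L-\mathcal L_0)\phi\|_{H^{-s}}\le C\|\phi\|_{H^q}\le CR^{d/2-q}.
$$

Fix $\chi_1\in C_c^\infty(B_{1/3})$ equal to one on $B_{1/4}$, and a smooth $\omega$ of integral one supported in $\{1/4<|x|<1/3\}$. Set
$$
T_0=\chi_1\mathcal L_0\phi-t_0\omega,\qquad
T_1=\chi_1(\mathcal L-\mathcal L_0)\phi+(1-\chi_1)\mathcal L\phi+t_0\omega,
$$
where $t_0=\int\phi\,\mathcal L_0\chi_1$. Then $T_0$ has the required support and mass. The convolution kernel of $\mathcal L$ is smooth and rapidly decreasing away from the origin. Hence the last two terms of $T_1$ have $L^2$ norm at most $C\|\phi\|_{L^1}\le CR^d$. ∎

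*Proof of Theorem 1.* Fix $p_\circ$ from Lemma 2 and radii $r<r'<R<\min\{r_1,4r/3\}$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals $0$ on $B_r$ and $1$ outside $B_{r'}$. Choose $\tau<\tau'<q/(2s+\beta)$, and set
$$
\kappa=N^\tau,\quad M=N^{\tau'},\quad h=M^{-1/q},\quad
\varepsilon=\frac{h^\beta}{\log N},\quad \Gamma=MR^{d/2-q}.
$$
Then $N\varepsilon h^{2s}\to\infty$. Write $\delta(x)=(R-|x|)_+$.

In this proof, $C$ and $c$ do not depend on $R$, $p_\circ$ or $N$. The symbols $O$, $o$ and $\asymp$ refer to $N\to\infty$ with $R$ and $p_\circ$ fixed, and they are uniform in $a$. All inequalities are asserted for large $N$.

**Step 1: the true density.** Let $\eta_h=h^{-d}\eta(\cdot/h)$, where $\eta$ is a smooth probability density supported in $B_1$. Put
$$
F=M\eta_h*[\phi_a(\cdot/R)],\qquad \sigma=M\eta_h*T_0 .
$$
Then $\int\sigma=0$, and $\sigma$ is supported in $\{R-h\le|x|\le1/3+h\}$. Pairing $\mathcal LF$ with the minimum-norm extension of $u\in\mathbb H$ gives $F_1\in\mathbb H$ such that
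$$
\langle F,u\rangle=\int\sigma u+\langle F_1,u\rangle,\qquad \|F_1\|_{\mathbb H}\le C\Gamma . \tag{12}
$$

We also have
$$
\|F\|_{\mathbb H}=O(h^{-s})=O(\sqrt N),\qquad \|\partial^b\sigma\|_\infty=O(h^{-2s-|b|}). \tag{13}
$$
The first bound follows from $\phi_a\in H^q$. For the second, write $\sigma=\mathcal LF-M\eta_h*T_1$. The dyadic frequency blocks of $\phi_a$ are $O(2^{-kq})$ in the supremum norm, so summing over blocks gives $\|\partial^b\mathcal LF\|_\infty=O(Mh^{q-2s-|b|})$. Duality gives $\|\partial^b\eta_h*T_1\|_\infty=O(h^{\nu-2s-|b|})$. Now use $Mh^q=1$ and $q<\nu$.

Define
$$
\bar p=z^{-1}\chi\,(p_\circ+\varepsilon)e^F=z^{-1}(p_\circ+\varepsilon\chi e^F),\qquad p_N=\bar p+\sigma/N,
$$
where $z$ makes $\bar p$ a density. For $|x|\ge r$, the formula for $\phi_a$ gives
$$
F(x)\le-\tfrac18(\delta(x)/h-1)_+^q,\qquad
|\partial^bF(x)|=O\big(h^{-|b|}(1+\delta(x)/h)^q\big). \tag{14}
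$$
Hence $\|\varepsilon\chi e^F\|_\beta=O(\varepsilon h^{-\beta})\to0$, and $z\to1$. On the support of $\sigma$ we have $\chi=1$ and $F=O(1)$, so $|\sigma|/N=o(\bar p)$ by (13). Also $\|\sigma\|_\beta/N\to0$. Thus $p_N\in\mathcal P$ and $p_N\to p_\circ$ in $C^\beta$.

**Step 2: correction of the log-density.** Let $w\in\mathbb H$ minimize
$$
\tfrac12\|w\|_{\mathbb H}^2+\langle F_1,w\rangle+\kappa\big(w(0)-\bar Pw\big)+(N-\kappa)\big(\log\bar Pe^w-\bar Pw\big).
$$
This functional is strongly convex and its gradient is continuous in $a$. So $w$ is unique and depends continuously on $a$ in $\mathbb H$.

Put $v=w-\log\bar Pe^w$. The last bracket in the functional equals $\bar P\psi(v)$. Comparing with $w=0$ and using $\kappa=o(M)$, we obtain
$$
\|w\|_{\mathbb H}\le C\Gamma,\qquad N\bar P\psi(v)\le C\Gamma^2. \tag{15}
$$
The first-order condition and (12) give
$$
\langle F+w,u\rangle=NP_Nu-(N-\kappa)\bar P(e^vu)-\kappa u(0)\qquad(u\in\mathbb H). \tag{16}
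$$

Outside $B_{R+h}$ we have $\bar p\ge\varepsilon/2$. By (15), the integral of $\psi(v)$ over that region is at most $\Gamma^2h^{2s}$. On a ball of radius $h$ inside the region, the average of $\psi(v)$ is therefore at most $C(\Gamma h^\nu)^2$, which tends to zero. By (7), the average of $|v|$ is at most $C\Gamma h^\nu$.

Every $x\in\mathcal X$ is within $C(\delta(x)+h)$ of the center of such a ball, and $[v]_\gamma\le C\Gamma$. Thus (8) yields
$$
|\partial^bv(x)|\le C\Gamma(\delta(x)+h)^{\gamma-|b|}\qquad(|b|\le2). \tag{17}
$$

Our target is
$$
f^*=\log(p_\circ+\varepsilon)+F+w .
$$
Its density $p^*$ is proportional to $\tilde p=z^{-1}(p_\circ+\varepsilon)e^{F+v}$. Note that $\chi\tilde p=\bar pe^v$ has integral one.

**Step 3: choice of $a$.** Let $U=B_{3R/4}\subset B_r$ and $\Psi_a(y)=(F+v)(Ry)/M$. By (17) and the smoothness of $\phi_a$ inside $B_1$,
$$
\|\Psi_a-\phi_a\|_{C^2(B_{3/4})}\le CR^{d/2}. \tag{18}
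$$
Consider the continuous map
$$
\Theta(a)=\Big(\frac1M\log\Big(\frac{N-\kappa}{\kappa}\int_U\tilde p\Big),\ \nabla\Psi_a(0)\Big).
$$
On $U$ we have $\tilde p(x)=\varepsilon z^{-1}e^{M\Psi_a(x/R)}$, and the functions $\Psi_a$ are uniformly Lipschitz. So the first component of $\Theta(a)$ is $\sup_{B_{3/4}}\Psi_a+o(1)$. For small $a$, we have $0\le\sup_{B_{3/4}}\phi_a-a_0\le C|a|^2$, while $\nabla\phi_a(0)=a'$. Hence
$$
|\Theta(a)-a|\le C|a|^2+CR^{d/2}.
$$

Choose a small $a_*>0$, and then $r_0$ so that $R^{d/2}$ is small compared with $a_*$. Both choices depend only on $g$. The map $a\mapsto a-\Theta(a)$ sends the ball $|a|\le a_*$ into itself. By Brouwer's theorem, $\Theta(a)=0$ for some $a$ in this ball, which we now fix.

On $B_{3/4}$, we have $-|y|^2\le\phi_0(y)\le-(7/16)^q|y|^2$. The difference $\Psi_a-\phi_0$ has zero gradient at $0$, and its $C^2$ norm is at most $C(a_*+R^{d/2})$. With the above choices small enough,
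$$
-2|y|^2\le\Psi_a(y)-\Psi_a(0)\le-c|y|^2\qquad(|y|\le3/4). \tag{19}
$$
Let $Q$ be $P^*$ conditioned on $U$. By (19), $\sqrt M\,|x|$ has uniformly Gaussian tails under $Q$, and the density of $Q$ at zero is of order $M^{d/2}$.

On the shell $3R/4\le|x|\le r'$, the formula for $\phi_a$ and (17) give
$$
(F+v)/M\le-\big(\tfrac18-CR^{d/2}\big)(\delta/R)^q+o(1).
$$
Here $\delta\ge R-r'>0$, so $\tilde p$ is exponentially small in $M$ on the shell. Since $\int_U\tilde p=\kappa/(N-\kappa)$, we conclude that
$$
NP^*=(N-\kappa)e^v\bar P+\kappa Q+o(1)\ \text{ in total variation},\qquad
p^*(0)\asymp\frac{\kappa M^{d/2}}N. \tag{20}
$$

**Step 4: the hypotheses of Lemma 1.** Combining (16) and (20), uniformly over $\|u\|_{\mathbb H}\le1$,
$$
N(P_N-P^*)u-\langle f^*,u\rangle=\kappa\big(u(0)-Qu\big)-\langle\log(p_\circ+\varepsilon),u\rangle+o(1).
$$
The first term is $O(\kappa M^{-1/2})$, and the second is at most $N^{o(1)}$ in absolute value by Lemma 2. By (13) and (15), $\|f^*\|_{\mathbb H}=O(\sqrt N)$. Replacing the factor $N$ on the left by $n\in J_N$ therefore changes it by $O(\log N)$. Using (5) and $\tau>d/s$, we get
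$$
\mathcal E\le O(\kappa^2/M)+N^{d/s+o(1)}=o(\kappa). \tag{21}
$$

Where $\delta\le h\log N$, (17) and $\gamma>q$ give $v=o(1)$, so $p_N\le(1+o(1))p^*$. Where $\delta>h\log N$, (14) gives $p_N\le1/n$. Thus Lemma 1 applies with $p=p_N$.

**Step 5: the posterior.** Let $f\in G$ and $u=f-f^*$. For $V=U$ or $V=B_{r/2}$, the Hellinger bound gives
$$
\big(\sqrt{P_f(V)}-\sqrt{P^*(V)}\big)^2\le D_{KL}(p^*\|p_f)=o(\kappa/N).
$$
By (20), $P_f(V)\sim P^*(V)\sim\kappa/N$ uniformly on $G$. Moreover, $\|\nabla u\|_\infty=o(\sqrt M)$ by (21), so (19) gives $Qe^{u-u(0)}\to1$. Hence
$$
\frac{p_f(0)}{p^*(0)}=\frac{P_f(U)}{P^*(U)}\cdot\frac1{Qe^{u-u(0)}}\to1
$$
uniformly on $G$. By (10), the complement of $G$ is negligible in the posterior moments. Therefore $\alpha(B_{r/2})\sim\kappa$, $p_{\mathrm E}(0)\sim p^*(0)$ and $p_\sigma(0)=o(p^*(0))$. Since $M/\kappa\to\infty$, this proves (3) under $p_N$.

**Step 6: one fixed density.** Let $E_{N,k}$ be the event that the three ratios in (3) are, respectively, within $1/k$ of one, greater than $k$, and less than $1/k$. Let $\mathcal O_k$ consist of those $p\in\mathcal P$ for which some $N\ge k$ satisfies
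$$
\min_{n\in J_N}P^{\otimes n}(E_{N,k})>1-1/k .
$$
These probabilities are continuous in $p$, so $\mathcal O_k$ is open. It is dense by Steps 1–5 and Lemma 2. By Baire's theorem, $\bigcap_k\mathcal O_k$ is the required dense $G_\delta$ set. This use of category in Bayesian asymptotics goes back to Freedman [18]. ∎

### 4.3 Upper Bounds

Let $\ell(f)=\sum_i\log p_f(x_i)$, and let $\mu$ now denote the posterior law of $f$.

**Lemma 4.** *For either kernel, any $n\ge2$ inputs and any $u\in\mathbb H$,*
$$
\Big|\int u\alpha-\sum_iu(x_i)\Big|\le\|u\|_{\mathbb H}\sqrt{2\,\mathrm{Ent}(\mu)},\qquad \mathrm{Ent}(\mu)\le Cn\log n .
$$

*Proof.* Differentiate the Cameron–Martin identity
$$
\mathbb Ee^{\ell(W+tu)}=\mathbb Ee^{\ell(W)+t\langle u,W\rangle-t^2\|u\|_{\mathbb H}^2/2}
$$
at $t=0$. This gives $\sum_iu(x_i)-\int u\alpha=\langle u,\mathbb E_\mu f\rangle$, and (4) proves the first claim.

By Jensen's inequality, $\mathrm{Ent}(\mu)\le\mathbb E_\mu\ell-\mathbb E\ell(W)$, and $-\mathbb E\ell(W)\le2n\mathbb E\|W\|_\infty$. Using (6), Jensen's inequality again, and (4), we get $\mathrm{Ent}(\mu)\le Cn\log(2+\mathrm{Ent}(\mu))$. This implies the second claim. ∎

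*Proof of Theorem 2.* Apply Lemma 4 to a nonnegative $u\in C_c^\infty(B_r)$ that equals one on $B_{3r/4}$. This gives
$$
\alpha(B_{3r/4})\le C\sqrt{\mathrm{Ent}(\mu)}, \tag{22}
$$
and (a) follows.

For (b), take $\gamma\in(2,\nu)$, fix $t\in(0,1)$, and put $\ell_0=\sum_i\log p(x_i)$. The prior has full support in $C(\mathcal X)$, so approximation by $p+\varepsilon$ shows that $p$ lies in its Kullback–Leibler support. The standard lower bound in the proof of Schwartz's theorem [19, Chapter 6] gives $\int e^{\ell-\ell_0}d\Pi\ge e^{-tn}$ eventually, almost surely.

Since $d\le2$, the Kolmogorov–Tikhomirov entropy bound gives, for each integer $k\ge1$, a uniform $t$-net of $\{\|f\|_\gamma\le k\}$ with at most $e^{C_tk}$ elements. For each fixed $f$, the variable $e^{\ell(f)-\ell_0}$ has expectation at most one. By Markov's inequality, outside an event of probability at most $e^{-tn}$, every element of every $k$-th net satisfies $\ell-\ell_0\le tn+(C_t+1)k$.

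Changing $f$ uniformly by at most $t$ changes $\ell$ by at most $2tn$. By the Borel–Cantelli lemma, almost surely for large $n$,
$$
\frac{d\mu}{d\Pi}(f)\le\exp\big(4tn+C_t'(1+\|f\|_\gamma)\big).
$$
Together with (4), this gives $\mathrm{Ent}(\mu)\le5tn$ eventually. Together with Fernique's theorem, it gives
$$
\mathbb E_\mu\big[(1+\|f\|_\gamma)\mathbf 1\{\|f\|_\gamma>C\sqrt{tn}\}\big]\to0,
$$
where $C$ does not depend on $t$.

Let $x\in B_{r/2}$. The average of $f$ over the ball of radius $(r/4)(1+\|f\|_\gamma)^{-1/2}$ about $x$ is at least $f(x)-C$, because the linear Taylor term integrates to zero. Jensen's inequality gives
$$
p_f(x)\le C(1+\|f\|_\gamma)^{d/2}P_f(B_{3r/4}).
$$
Take posterior expectations, and use $d\le2$ and (22). We obtain
$$
\sup_{B_{r/2}}p_{\mathrm E}\le C\sqrt{tn}\,\frac{\alpha(B_{3r/4})}n+o(1)\le Ct+o(1).
$$
Letting $t\downarrow0$ through a sequence proves (b). ∎

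### 4.4 Analysis of the Gaussian Kernel

Put $e_0(x)=e^{-\theta_2|x|^2}$. Expanding the kernel shows that the functions $(\theta_1(2\theta_2)^{|b|}/b!)^{1/2}x^be_0(x)$ form an orthonormal basis of $\mathbb H$. Let $\mathcal V_k$ be the polynomials of degree at most $k$, where $k\ge1$. Then
$$
\|e_0V\|_{\mathbb H}\le C^kk^{k/2}\|V\|_\infty\quad(V\in\mathcal V_k),\qquad
\inf_{V\in\mathcal V_k}\|u-V\|_\infty\le C^kk^{-k/2}\|u\|_{\mathbb H}. \tag{23}
$$
The first bound holds because the coefficients of $V$ are at most $C^k\|V\|_\infty$. For the second, $u$ extends to an entire function bounded by $C\|u\|_{\mathbb H}e^{C|z|^2}$, and we apply Cauchy's estimates at radius $\sqrt k$.

*Proof of Theorem 3.* For (a), apply Lemma 4 to the positive function $u=e_0(x)(1-|x|^2/d)^k$. Comparing its values on $B_{r/2}$ with those outside $B_r$, and using (23), gives
$$
\alpha(B_{r/2})\le Cne^{-ck}+C^kk^k\sqrt{n\log n}.
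$$
For $k=\lfloor\Lambda_n/4\rfloor$, the last term is at most $n^{3/4+o(1)}$. This proves (a).

For (b), fix a nonzero smooth $\omega\ge0$ with compact support in $\mathcal X\setminus\overline{B_r}$. The Remez and Markov inequalities give $C_1>1$ such that
$$
\|V\|_\beta\le C_1^k\Big(\int V^2\omega\Big)^{1/2}\qquad(V\in\mathcal V_k). \tag{24}
$$
Set $A=7\log C_1$, $\Lambda=\Lambda_N$, $t_N=e^{-A\Lambda}$ and $\varepsilon=\Lambda^{-\beta-1}$.

We first treat one level. Take a smooth positive $\varphi$ on $\mathcal X$, and take $p_\circ$ from Lemma 2 that is positive on the support of $\omega$. Let $r<R<r_1$. Choose smooth cutoffs $\chi_0,\chi_1$ with values in $[0,1]$, where $\chi_0=1$ on $B_r$ has support in $B_R$, and $\chi_1=1$ on $B_R$ has support in $B_{r_1}$. Define
$$
F=\log(p_\circ+\varepsilon)+\chi_1\log(t_N\varphi/\varepsilon).
$$
Then $\|F\|_i=O(\Lambda)$ for every fixed $i$. Also $e^F-p_\circ=\varepsilon\exp(\chi_1\log(t_N\varphi/\varepsilon))$, whose $C^\beta$ norm is $O(\varepsilon\Lambda^\beta)\to0$.

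By the simultaneous Jackson theorem [20], a function $H\in C^i(\mathcal X)$ with $i\ge\beta$ has a polynomial approximation of degree $k$ with $C^\beta$ error at most $Ck^{\beta-i}\|H\|_i$. Apply this to $H=F/e_0$, with $i=\beta+4$ and $k=\lceil\sqrt\Lambda\rceil$. By (23), we obtain $f^*\in\mathbb H$ with $\|f^*-F\|_\beta\to0$ and $\|f^*\|_{\mathbb H}\le N^{o(1)}$. Consequently
$$
p^*\to p_\circ\text{ in }C^\beta,\qquad \min p^*\ge N^{-o(1)},\qquad p^*/t_N\to\varphi\text{ uniformly on }B_R.
$$

Next we move the mass out of $B_r$ while preserving moments. Let $k=\lceil3\Lambda\rceil$, and let $V\in\mathcal V_k$ be determined by
$$
\int V'V\omega=\int V'\chi_0p^*\qquad\text{for all }V'\in\mathcal V_k .
$$
Taking $V'=V$ and using (24) twice gives $\|V\|_\beta=O(t_NC_1^{2k})\to0$. Hence, for large $N$,
$$
p_N=(1-\chi_0)p^*+V\omega
$$
belongs to $\mathcal P$ and satisfies $p_N\le2p^*$. Moreover $p_N\to p_\circ$ in $C^\beta$.

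The densities $p_N$ and $p^*$ have the same moments up to degree $k$. By (23),
$$
N|(P_N-P^*)u|\le2NC^kk^{-k/2}\|u\|_{\mathbb H}\le\|u\|_{\mathbb H}.
$$
Thus Lemma 1 applies with $\mathcal E\le N^{o(1)}$, uniformly for $n$ between any fixed positive multiple of $N$ and $N$. Using (11) with $h=N^{-1/(2d)}$, and then (10), we find that $p_{\mathrm E}/t_N\to\varphi$ and $p_\sigma/t_N\to0$ uniformly on $B_r$, in probability.

Perform this construction for each level with $\varphi=\varphi_l/w_l$. Given the counts $N_l$, the inputs of level $l$ are i.i.d. from its density, and $N_l/N\to w_l$. For a smooth positive $\boldsymbol\varphi$ and an integer $i$, consider the tuples in $\mathcal P^m$ for which, for some $N\ge i$, the event
$$
\max_l\sup_{B_r}\left(\Big|\frac{N_lp_{\mathrm E}(\cdot|l)}{Nt_N}-\varphi_l\Big|+\frac{N_lp_\sigma(\cdot|l)}{Nt_N}\right)<\frac1i
$$
has probability greater than $1-1/i$. This set is open, and the construction shows that it is dense. Intersect these sets over $i$ and over a countable uniformly dense family of $\boldsymbol\varphi$. Baire's theorem and a diagonal choice of $N$ complete the proof. ∎

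## 5 Example

### 5.1 Setup

Let $d\ge3$ and let $\beta$ be arbitrary. Choose a Matérn kernel and $\tau>2/(d+2)$ satisfying (2). One choice is $d=3$, $\beta=2$, $\nu=27/2$ and $\tau=0.405$. Let $p_1$ be a generic density from Theorem 1, and let $(n_k)$ be its sequence.

Consider a system with two levels, where level 1 means that the requirement is satisfied. Let its input density and satisfaction probability be
$$
p(x)=\frac{1+p_1(x)}2,\qquad \pi_1(x)=\frac{p_1(x)}{1+p_1(x)}.
$$
Both are $C^\beta$, and $p\ge1/2$. Each level has marginal probability $1/2$, and the input densities of the two levels are $p_1$ and the uniform density. A positive fraction of the tests fall in $B_r$, and all of these violate the requirement.

The kernel has constant positive variance and a Lipschitz canonical metric. It is strictly positive definite, and its sections span a dense subspace of $C(\mathcal X)$. Thus the assumptions of [1, Theorem 1] hold, with a point mass as the hyper-prior.

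### 5.2 Result

**Corollary 1.** *For this system, $\pi_1=0$ on $B_r$. Nevertheless, for every $\lambda\ge0$ and every $\boldsymbol\alpha_{\rm prior}$, the Dirichlet distribution (1) at $x=0$ converges in probability to the point mass at $(1,0)$ along $N=2n_k$.*

*Proof.* Both $N_1$ and $N_2$ lie in $J_{n_k}$ with probability tending to one. Conditioning on these counts, Theorem 1 gives $\hat\alpha_1(0;\lambda)/N\to\infty$.

For level 2, apply Lemma 1 with $f^*=0$ and $\gamma\in(q,\nu)$. Then $\mathcal R=0$ and $\mathcal E\le N^{d/s+o(1)}$. With $h=N^{-1/(2s)}$, the right side of (11) is at most
$$
N^{(d-\gamma)/s+o(1)}+N^{2d/s-1+o(1)},
$$
which tends to zero because $s>\gamma>2d$. By (10), $p_{\mathrm E}(0|2)\to1$, so $\hat\alpha_2(0;\lambda)/N$ is bounded in probability.

The first coordinate of the Dirichlet mean therefore tends to one, which forces convergence to the point mass at $(1,0)$. ∎

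In particular, the lower confidence bound on the satisfaction probability, at any fixed confidence level, tends to one at an input where every nearby test has failed.

## 6 Conclusion

We quantified the evidence that an LGP can create where it has no observations. For Matérn kernels, the worst-case phantom count is polynomial in the sample size once the kernel is smooth enough, and its exponent tends to $1/2$ with the smoothness. For such kernels, the count can make the posterior mean diverge in an empty ball exactly when $d\ge3$. For the Gaussian kernel, the worst-case count is nearly linear and can have any shape. In both cases the posterior is confident in the phantom, so subtracting a multiple of its standard deviation does not remove it.

The results concern exact posteriors with fixed kernel parameters. For a fixed density they hold along subsequences, and the smoothness required in Theorem 1 has not been optimized. Two questions remain open: 1) whether the divergence occurs for the small values of $\nu$ common in practice, and 2) whether a non-degenerate hyper-prior prevents it.
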